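# A Short Proof of the Performance Bound for Non-Stationary Strategies in Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the $L_p$ performance bound of Pérolat, Piot, Scherrer and Pietquin for Non-Stationary Value Iteration (NSVI) in discounted zero-sum Markov Games (MGs). The proof has two ingredients: 1) a Lipschitz estimate for compositions of Bellman operators and 2) the triangle inequality along one explicit path. It needs no auxiliary recursion, no operator inversion and no pointwise error expansion of the loss. It allows errors in the greedy step, and it lowers the leading constant from $2$ to $2^{1-1/(pq')}$, which is optimal. The same estimate yields the three other theorems of these authors.

## 1 Introduction

Zero-sum MGs [14] model two agents with opposite interests who act on a common system. Large games are solved by approximate dynamic programming, which makes an error at every iteration. The question is then how much these errors cost the final strategy.

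For Markov Decision Processes (MDPs), answers in weighted $L_p$-norms were given in [8, 4, 12], and they were carried over to MGs in [10]. Scherrer and Lesner [13] found that cycling through the last $m$ policies improves the factor $\frac{1}{(1-\gamma)^2}$ to $\frac{1}{(1-\gamma)(1-\gamma^m)}$. Pérolat, Piot, Scherrer and Pietquin [9] joined these two lines of work. In the notation recalled below, their main result [9, Theorem 1] reads

$$\|v^*-v_{k,m}\|_{p,\rho}\le\frac{2\gamma\,(\mathcal C_q^{1,k,0,m})^{1/p}}{(1-\gamma)(1-\gamma^m)}\sup_{1\le t\le k-1}\|\epsilon_t\|_{pq',\sigma}+o(\gamma^k).\tag{1}$$

Such bounds are usually proved by solving several pointwise recursions, combining them into a series of kernels that dominates the loss, and converting that series into norms. Here we write down a path that goes forward through the iterates with the optimal Bellman operator and comes back with the operators of the computed strategies. The bound is the sum of the costs of its steps.

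We obtain (1) exactly as printed for every $p\ge1$ and every run in which some error has non-zero norm. For the remaining runs we obtain it with $O(\gamma^k)$ in place of $o(\gamma^k)$. Neither qualification can be removed: (1) can fail when $p<1$, and it can fail for an error-free run.

Section 2 fixes notation. Section 3 proves the NSVI bound and states the bounds for the other algorithms of [9], whose proofs are in the appendix. Section 4 gives the tightness example and the two counterexamples, and Section 5 compares the argument with earlier ones. No result of [9] is used.

## 2 Background

The state space $S$ is finite or countable, the action sets are finite, the reward $r$ is bounded and $\gamma\in(0,1)$. Set $V=\sup|r|/(1-\gamma)$. All functions on $S$ are bounded, and inequalities between them are pointwise.

Stationary mixed strategies $\mu$ (maximizer) and $\nu$ (minimizer) induce a reward $r_{\mu,\nu}$ and a transition kernel $P_{\mu,\nu}$. A *Bellman operator* is any of

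$$T_{\mu,\nu}v=r_{\mu,\nu}+\gamma P_{\mu,\nu}v,\qquad T_\mu v=\min_\nu T_{\mu,\nu}v,\qquad Tv=\max_\mu T_\mu v.$$

Each is monotone and is a $\gamma$-contraction for $\|\cdot\|_\infty$. A strategy $\mu$ is *greedy* for $v$ if $T_\mu v=Tv$. The optimal value $v^*$ is the fixed point of $T$ [14], so $T_\mu v^*\le v^*$ for every $\mu$.

Let $v_{k,m}$ be the value of playing $\mu_k,\mu_{k-1},\dots,\mu_{k-m+1}$ cyclically against a best response. Write

$$M_i=T_{\mu_k}T_{\mu_{k-1}}\cdots T_{\mu_{k-i+1}},\qquad M_0=I,\qquad U=M_m.$$

By backward induction, $U^jf$ is the best-response value when play stops after $jm$ steps with terminal payoff $f$. Stopping changes any payoff by at most $\gamma^{jm}(V+\|f\|_\infty)$. Hence, for every $f$,

$$U^jf\longrightarrow v_{k,m}\quad\text{uniformly as }j\to\infty.\tag{2}$$

In particular $Uv_{k,m}=v_{k,m}$, and taking $f=v^*$ gives $v_{k,m}\le v^*$.

Fix distributions $\rho,\sigma$ on $S$ and exponents $p,q'\in[1,\infty)$, and let $\frac1q+\frac1{q'}=1$. Put

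$$\|f\|_{p,\rho}=\Big(\sum_s\rho(s)|f(s)|^p\Big)^{1/p},\qquad\|f\|=\|f\|_{pq',\sigma},\qquad\kappa=2^{1-1/(pq')}<2.$$

The positive and negative parts of $f$ have disjoint supports, so the power mean inequality gives

$$\|f^+\|+\|f^-\|\le\kappa\|f\|.\tag{3}$$

The concentrability coefficients of [9] are

$$c_q(n)=\sup_Q\Big\|\frac{d(\rho Q)}{d\sigma}\Big\|_{q,\sigma},\qquad\mathcal C_q^{l,k,0,m}=\frac{(1-\gamma)(1-\gamma^m)}{\gamma^l-\gamma^k}\sum_{i=l}^{k-1}\sum_{j\ge0}\gamma^{i+jm}c_q(i+jm),$$

where $Q$ ranges over products of $n$ kernels $P_{\mu,\nu}$. They are at least $1$, and $c_q(n)=\infty$ if a density fails to exist. We read $\infty\cdot\|f\|$ as $0$ when $f$ vanishes everywhere, and as $\infty$ otherwise.

Finally, set $a_n=\gamma^nc_q(n)^{1/p}$. Since $\mathcal C_q^{l,k,0,m}$ is a weighted average of the $c_q(i+jm)$, concavity of $x^{1/p}$ gives

$$\sum_{i=l}^{k-1}\sum_{j\ge0}a_{i+jm}\le\frac{\gamma^l-\gamma^k}{(1-\gamma)(1-\gamma^m)}\,(\mathcal C_q^{l,k,0,m})^{1/p}.\tag{4}$$

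## 3 Algorithms

### 3.1 Non-Stationary Value Iteration

Starting from any $v_0$, value iteration with greedy errors $\epsilon'_t$ and evaluation errors $\epsilon_t$ produces, for $t\ge1$, strategies and values such that

$$Tv_{t-1}\le T_{\mu_t}v_{t-1}+\epsilon'_t,\qquad v_t=T_{\mu_t}v_{t-1}+\epsilon_t.$$

After $k$ iterations, NSVI cycles through the last $m$ strategies.

**Theorem 1.** *For $k\ge2$ and $1\le m\le k$,*

$$\|v^*-v_{k,m}\|_{p,\rho}\le\frac{\kappa(\gamma-\gamma^k)(\mathcal C_q^{1,k,0,m})^{1/p}\,\bar\epsilon+(1-\gamma^k)(\mathcal C_q^{0,k,0,m})^{1/p}\,\bar\epsilon'}{(1-\gamma)(1-\gamma^m)}+\frac{2\gamma^k\|v^*-v_0\|_\infty}{1-\gamma^m},$$

*with $\bar\epsilon=\sup_{1\le t\le k-1}\|\epsilon_t\|$ and $\bar\epsilon'=\sup_{1\le t\le k}\|\epsilon'_t\|$.*

Define the *cost* of a step $u\to v$ as

$$D(u,v)=\|(u-v)^+\|_{p,\rho}.$$

It satisfies the triangle inequality, is at most $\|u-v\|_\infty$, and vanishes when $u\le v$.

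**Lemma 1.** *If $F$ is a composition of $n\ge0$ Bellman operators, then $D(Fu,Fv)\le a_n\|(u-v)^+\|$.*

*Proof.* For a Bellman operator $B$, there is a pair $(\mu,\nu)$ with $Bu\le T_{\mu,\nu}u$ and $Bv\ge T_{\mu,\nu}v$. Indeed, where $B$ does not already prescribe them, take $\mu$ greedy for $u$ and then $\nu$ attaining the minimum in $T_\mu v$. Thus $Bu-Bv\le\gamma P_{\mu,\nu}(u-v)$.

Applying this to each factor of $F$ gives $Fu-Fv\le\gamma^nQe$, where $e=(u-v)^+$ and $Q$ is a product of $n$ kernels. By the inequalities of Jensen and Hölder,

$$\|Qe\|_{p,\rho}^p\le(\rho Q)(e^p)\le c_q(n)\,\|e^p\|_{q',\sigma}=c_q(n)\,\|e\|^p.\qquad\square$$

*Proof of Theorem 1.* The statement does not involve $v_k$ or $\epsilon_k$, so we may take $\epsilon_k=0$. Consider the path

$$v^*=T^kv^*\to T^kv_0\to T^{k-1}v_1\to\cdots\to v_k\to M_1v_{k-1}\to\cdots\to M_kv_0\to M_kv^*\le Uv^*,$$

where the last inequality follows from $T_\mu v^*\le v^*$. Apply $U^j$ to every term.

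Let $0\le i\le k-1$ and $t=k-i$. The step into $U^jT^iv_t$ replaces $Tv_{t-1}$ by $v_t$. The step out of $U^jM_iv_t$ replaces $v_t$ by $T_{\mu_t}v_{t-1}$. Both replacements occur behind $i+jm$ Bellman operators, and

$$Tv_{t-1}-v_t\le\epsilon'_t-\epsilon_t,\qquad v_t-T_{\mu_t}v_{t-1}=\epsilon_t.$$

By Lemma 1 and (3), these two steps together cost at most $a_{i+jm}(\kappa\|\epsilon_t\|+\|\epsilon'_t\|)$. The two outer steps exchange $v^*$ and $v_0$ behind $k+jm$ contractions. Therefore

$$D(U^jv^*,U^{j+1}v^*)\le\sum_{i=0}^{k-1}a_{i+jm}\big(\kappa\|\epsilon_{k-i}\|+\|\epsilon'_{k-i}\|\big)+2\gamma^{k+jm}\|v^*-v_0\|_\infty.$$

By (2) and the triangle inequality,

$$\|v^*-v_{k,m}\|_{p,\rho}=D(v^*,v_{k,m})\le\sum_{j\ge0}D(U^jv^*,U^{j+1}v^*).$$

Now apply (4), with $l=1$ for the evaluation errors (as $\epsilon_k=0$) and $l=0$ for the greedy errors. $\square$

**Corollary 1.** *Suppose that the greedy steps are exact, as in [9, Theorem 1]. Then (1) holds with remainder $O(\gamma^k)$. If $\|\epsilon_t\|>0$ for some $t$, then (1) holds as printed, and its remainder can be taken to be zero for all large $k$.*

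*Proof.* Let $L_k$ be the leading term of (1). Theorem 1 bounds the loss by $\frac\kappa2L_k+O(\gamma^k)$. If $\|\epsilon_t\|>0$, then $L_k\ge2\gamma\|\epsilon_t\|$ for all $k>t$. The margin $(1-\frac\kappa2)L_k$ therefore eventually exceeds the remainder. $\square$

**Remark 1.** The two outer steps can also be estimated by Lemma 1. By (3) and (4), the last term of Theorem 1 is then replaced by $\frac{\kappa\gamma^k}{1-\gamma^m}(\mathcal C_q^{k,k+1,0,m})^{1/p}\|v^*-v_0\|$.

This completes the proof of the main theorem. Nothing below is needed for it.

### 3.2 Policy Search by Dynamic Programming (PSDP)

In [9], the discounted PSDP algorithm of [11] is extended to games in two ways. Both start from $w_{-1}=0$ and arbitrary $\mu_0,\nu_0$, and both choose $\mu_{t+1}$ greedy for $w_t+\epsilon_t$.

**PSDP1** sets $w_t=T_{\mu_t}w_{t-1}$. Let $\mu^*$ be an optimal strategy, so that $T_{\mu^*}v^*=v^*$.

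**Theorem 2.** *For $k\ge2$, PSDP1 satisfies*

$$\|v^*-v_{k,k+1}\|_{p,\rho}\le\frac{\kappa\gamma\,(\mathcal C_{\mu^*,q}^{1,k,0})^{1/p}}{1-\gamma}\sup_{1\le t\le k-1}\|\epsilon_t\|+3V\gamma^{k-1},$$

*with $\mathcal C_{\mu^*,q}^{1,k,0}=\frac{1-\gamma}{\gamma-\gamma^k}\sum_{i=1}^{k-1}\gamma^ic_{\mu^*,q}(i)$. Here $c_{\mu^*,q}(i)$ is defined like $c_q(i)$, except that the maximizer plays $\mu^*$ in the first $i-1$ kernels.*

*Proof.* See Appendix A.1. $\square$

**PSDP2** also chooses $\nu_{t+1}$ attaining the minimum in $T_{\mu_{t+1}}(w_t+\epsilon_t)$, and it sets $w_t=T_{\mu_t,\nu_t}w_{t-1}$.

**Theorem 3.** *For $k\ge2$, PSDP2 satisfies*

$$\|v^*-v_{k,k+1}\|_{p,\rho}\le\frac{2\kappa\gamma\,(\mathcal C_q^{1,k,0})^{1/p}}{1-\gamma}\sup_{1\le t\le k-1}\|\epsilon_t\|+4V\gamma^{k-1},$$

*with $\mathcal C_q^{1,k,0}=\frac{1-\gamma}{\gamma-\gamma^k}\sum_{i=1}^{k-1}\gamma^ic_q(i)$.*

*Proof.* See Appendix A.2. $\square$

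### 3.3 Non-Stationary Policy Iteration (NSPI(m))

This algorithm starts from arbitrary $\mu_1,\dots,\mu_m$. For $t\ge m$, it chooses $\mu_{t+1}$ greedy for $v_{t,m}+\epsilon_t$.

**Theorem 4.** *For $k>m$, NSPI(m) satisfies*

$$\|v^*-v_{k,m}\|_{p,\rho}\le\frac{\kappa\gamma\,(\mathcal C_q^{1,k-m+2,0,m})^{1/p}}{(1-\gamma)(1-\gamma^m)}\sup_{m\le t\le k-1}\|\epsilon_t\|+2V\gamma^{k-m}.$$

*Proof.* See Appendix A.3. $\square$

### 3.4 Summary

Theorems 1 to 4 carry the same numbers as their counterparts in [9] and use the same concentrability coefficients. In each case the leading term is at most $\kappa/2$ times that of [9], and the remainder is $O(\gamma^k)$ for fixed $m$. The argument of Corollary 1 therefore applies to all four.

## 4 Examples

In the three examples the greedy steps are exact and $v_0=0$. We write $\mathbf 1_s$ for the indicator of state $s$.

**The constant $\kappa$ is optimal.** We adapt the chains used for the sup-norm in [13, 7]. Fix $k\ge2$ and $m\le k$, and put $b_i=\frac{1-\gamma^{k-i}}{1-\gamma}$. Take an MDP on $\{1,\dots,N\}$ with $N=m+k$. Each state $s<N$ leads to $s+1$, state $N$ is absorbing, and these moves have reward $0$. State $m$ has a second action, which returns to state $1$ with reward $-2\gamma b_1$. Thus $v^*=0$.

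Let $\epsilon_{k-i}=\mathbf 1_i-\mathbf 1_{m+i}$ for $1\le i\le k-1$. Downward induction on $i$ gives $v_{k-i}=b_i\epsilon_{k-i}$. Indeed, for $i\ge2$ we have $v_{k-i}(1)=0\le v_{k-i}(m+1)$, so returning is not greedy, and $b_{i-1}=1+\gamma b_i$.

With respect to $v_{k-1}$, both actions at state $m$ are worth $-\gamma b_1$, so $\mu_k$ may return. Started at $m$, the cyclic strategy then returns every $m$ steps and loses

$$\frac{2\gamma b_1}{1-\gamma^m}=\frac{2(\gamma-\gamma^k)}{(1-\gamma)(1-\gamma^m)}.$$

Take $\rho$ concentrated at $m$ and $\sigma$ uniform. Then $c_q(n)=N^{1/q'}$ for all $n$, and $\bar\epsilon=(2/N)^{1/(pq')}$. Hence $\kappa(\mathcal C_q^{1,k,0,m})^{1/p}\bar\epsilon=2$, and Theorem 1 is an equality.

**Without errors, the remainder need not be $o(\gamma^k)$.** Take three states $s,g,z$, where $g$ and $z$ are absorbing with rewards $1$ and $0$. Put $\beta=\gamma/(1-\gamma)$. At $s$ each player has two actions. The pair $(1,1)$ leads to $g$ and the other pairs lead to $z$. The reward at $s$ is $\beta$ for $(2,2)$ and $0$ otherwise.

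The true matrix game at $s$ is $\beta\,\mathrm{diag}(1,1)$, of value $\beta/2$. At iteration $k\ge2$, exact value iteration solves $\beta\,\mathrm{diag}(1-\gamma^{k-1},1)$. So $\mu_k$ plays action $2$ with probability $x=\frac{1-\gamma^{k-1}}{2-\gamma^{k-1}}$, and for every $m$

$$v^*(s)-v_{k,m}(s)=\beta\Big(\frac12-x\Big)\ge\frac{\gamma^k}{4(1-\gamma)}.$$

With $\rho$ concentrated at $s$ and $\sigma$ uniform, the leading term of (1) is zero, so (1) fails.

**The condition $p\ge1$ is needed.** Let $0<p<1$ and $0<\eta<\frac12$. Take an MDP on $s,g,z$ in which $g$ and $z$ lead to $z$ with reward $0$. At $s$, one action leads to $z$ with reward $0$. The other has reward $-\gamma\eta/2$ and leads to $g$ with probability $\eta$, and otherwise to $z$. With $\epsilon_t=\mathbf 1_g$ for all $t$, the strategy $\mu_k$ takes the second action for every $k\ge2$, and the loss at $s$ is $\gamma\eta/2$.

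Let $\rho$ be concentrated at $s$, and let $\sigma(g)=\eta^{q'}$ and $\sigma(z)=\frac12$. For $n\ge1$ the densities defining $c_q(n)$ are at most $\eta^{1-q'}\mathbf 1_g+2\cdot\mathbf 1_z$, so $c_q(n)\le3$. Also $\|\epsilon_t\|=\eta^{1/p}$. The leading term of (1) is thus at most $2\gamma(3\eta)^{1/p}/(1-\gamma)^2$ for all $k$. This is less than $\gamma\eta/2$ when $\eta$ is small.

## 5 A Comparison

The proofs of [9] are in a supplementary appendix that we were not able to consult. We therefore compare with the arguments for MDPs that [9] extends, and with later work.

The closest argument is that of Scherrer and Lesner [13, Theorem 2], for MDPs in sup-norm (see [1, Section 2.2] for abstract monotone contractions). The idea of comparing the iterates with both $v^*$ and the cyclic strategy is theirs. They run one induction for $v^*-v_k$ and another for $Tv_{k-1}-v_{k,m}$, and combine them into an inequality with the loss on both sides. In $L_p$-norm this inequality cannot be closed by dividing by $1-\gamma^m$, because the loss reappears under a different distribution.

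The established remedy is to keep every estimate pointwise, to solve for the loss by a Neumann series, and then to apply the conversion result [12, Lemma 3]. Lesner and Scherrer [7] follow this route for a larger family of non-stationary MDP algorithms. They use five lemmas before the conversion and obtain a bound of the form (1) for $p=1$ and $q=2$. Pointwise propagation remains in use in recent work [6, Lemma 21]. Chen and Jiang [2] give a simplified analysis, but for stationary policies in MDPs and with a single uniform bound on all densities, so it does not yield (1).

In Section 3.1, one path replaces both inductions. The loss never appears on the right-hand side, so there is nothing to solve for. Kernels occur only inside Lemma 1, one product at a time, so no series of kernels has to be tracked or converted. The second player enters through one choice of $\nu$ in that lemma. The better constant needs no separate argument, since the outward half of the path sees only $\epsilon_t^-$ and the return half only $\epsilon_t^+$.

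The individual tools are classical. The Jensen–Hölder step and the comparison of Bellman operators with kernels come from [8, 4, 12, 10]. Transporting local errors and adding them up is known in numerical analysis as Lady Windermere's fan [5]. Estimates on positive parts for monotone maps appear in [3]. Our contribution is the arrangement of these tools and the optimal constant $\kappa$, which we have not seen elsewhere.

## 6 Conclusion

The NSVI bound of [9], including greedy errors, follows from one Lipschitz estimate and one path. Changing the path gives the bounds for PSDP1, PSDP2 and NSPI(m). The resulting constant is optimal for NSVI. We have not examined its optimality for the other three algorithms.

## A Proofs for PSDP and NSPI(m)

Let $B,B'$ be Bellman operators with $B(w+\epsilon)\le B'(w+\epsilon)$, and let $F$ be a composition of $n-1$ Bellman operators. Applied along the path $FBw\to FB(w+\epsilon)\le FB'(w+\epsilon)\to FB'w$, Lemma 1 and (3) give

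$$D(FBw,FB'w)\le\kappa\,a_n\|\epsilon\|.\tag{5}$$

We also use that Bellman operators preserve the ball $\|f\|_\infty\le V$, which contains $v^*$, every $w_t$ and every $v_{t,m}$. Throughout, $i=k-t$.

### A.1 Proof of Theorem 2

Take the path

$$v^*\to T_{\mu^*}^{k-1}w_1\to T_{\mu^*}^{k-2}w_2\to\cdots\to w_k\to v_{k,k+1}.$$

The first step costs at most $2V\gamma^{k-1}$. The last costs at most $V\gamma^{k+1}$, since $w_k=M_{k+1}0$ and $v_{k,k+1}$ is fixed by $M_{k+1}$.

For $1\le t\le k-1$, the step out of $T_{\mu^*}^iw_t$ is covered by (5) with $F=T_{\mu^*}^{i-1}$, $B=T_{\mu^*}$ and $B'=T_{\mu_{t+1}}$. In the proof of Lemma 1, each factor $T_{\mu^*}$ produces a kernel $P_{\mu^*,\nu}$. This step therefore costs at most $\kappa\gamma^ic_{\mu^*,q}(i)^{1/p}\|\epsilon_t\|$. Sum over $i$ and use concavity as in (4). $\square$

### A.2 Proof of Theorem 3

Take the path

$$v^*\to T^{k-1}w_1\to\cdots\to w_k\to M_1w_{k-1}\to\cdots\to M_{k-1}w_1\to v_{k,k+1}.$$

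Each outer step costs at most $2V\gamma^{k-1}$, since $v^*=T^{k-1}v^*$ and $v_{k,k+1}=M_{k-1}T_{\mu_1}T_{\mu_0}v_{k,k+1}$.

For $1\le t\le k-1$, the operators $T$, $T_{\mu_{t+1}}$ and $T_{\mu_{t+1},\nu_{t+1}}$ agree at $w_t+\epsilon_t$. By (5), each of the steps $T^iw_t\to T^{i-1}w_{t+1}$ and $M_{i-1}w_{t+1}\to M_iw_t$ costs at most $\kappa a_i\|\epsilon_t\|$. Sum over $i$ and use concavity as in (4). $\square$

### A.3 Proof of Theorem 4

Fix $m\le t\le k-1$, and put $W=T_{\mu_{t+1}}\cdots T_{\mu_{t-m+2}}$ and $x=T_{\mu_{t+1}}v_{t,m}$. The fixed-point equation of $v_{t,m}$ gives $x=WT_{\mu_{t-m+1}}v_{t,m}$, which is the rotation used in [13, Lemma 2]. By (2), the path

$$Tv_{t,m}\to x\to Wx\to W^2x\to\cdots$$

converges uniformly to $v_{t+1,m}$. Apply $T^{i-1}$ to every term.

The step into $T^{i-1}W^jx$ is covered by (5) with $F=T^{i-1}W^j$, $w=v_{t,m}$ and $B'=T_{\mu_{t+1}}$. Here $B=T$ if $j=0$, and $B=T_{\mu_{t-m+1}}$ if $j\ge1$. Hence

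$$D(T^iv_{t,m},T^{i-1}v_{t+1,m})\le\kappa\sum_{j\ge0}a_{i+jm}\|\epsilon_t\|.$$

Add these bounds for $1\le i\le k-m$ to $D(v^*,T^{k-m}v_{m,m})\le2V\gamma^{k-m}$. Then apply (4) with $l=1$ and with $k-m+2$ in place of $k$. $\square$
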